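# Link Graphs, Local Stochastic Matrices, and a Dichotomy for the Limits of Their Products

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study infinite products of stochastic matrices, each of which replaces the values held by a group of agents by one weighted average. The groups form a connected family in which no group contains another. The factors follow a walk that visits every node of a connected undirected graph infinitely often. For positive weights, we prove that the set of limits is either finite or contains a Cantor set. An explicit system of linear equations decides which case occurs, and in the finite case it yields every limit. We also determine the families and graphs for which all positive weights give finitely many limits. In particular, the theorem of Belabbas and Chen on triangulated Laman graphs extends to the maximal cliques of connected chordal graphs, ordered along junction trees. For every other family as above, and every such graph, almost all weights give a continuum of limits.

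## 1. Introduction

A left product $\cdots A_3A_2A_1$ of stochastic matrices converges, under mild hypotheses, to a matrix $\mathbf 1w^\top$. In a consensus algorithm, $w$ measures the influence of each agent on the outcome. This vector usually depends on the entire sequence of factors, even when they come from a finite set [6]. It is therefore useful to know which restrictions on their order leave only finitely many possibilities for $w$.

Belabbas and Chen [3] found one such restriction. They attach a weighted averaging matrix to each triangle of a triangulated Laman graph (TLG), and require consecutive triangles to share an edge. Their main result [3, Theorem 3.1] says that if every triangle recurs and no shared edge has zero weight, then $w$ is determined by the first triangle. Their simulations suggest that a continuum of limits appears on other graphs and under other orders. They prove no converse.

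In this paper we give a necessary and sufficient condition, in a much larger setting. The triangles are replaced by any connected family of groups, none containing another. Edge sharing is replaced by any connected undirected graph on the groups, which we call an adjacency rule. As in [3], the nontrivial block of each matrix has rank one, and every group recurs. We prove the following.

1. **A dichotomy** (Theorem 3.2). For every choice of positive weights, the set of limits is finite or contains a Cantor set. It is finite exactly when the weights satisfy the balance equations (1), and then all limits are given by a closed formula.
2. **A classification** (Theorem 3.3). A combinatorial condition, flatness, decides whether all positive weights give finitely many limits. If it fails, almost all weights give a continuum. A flat rule exists exactly when the groups are the maximal cliques of a chordal graph.
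3. **The exact range of the theorem of [3]** (Theorem 3.4). Among rules whose adjacent groups intersect, its conclusion holds exactly when every spanning tree of the rule is a junction tree. For triangles glued along edges, this singles out the TLGs (Corollary 3.5).

The main difficulty is to produce many limits from unbalanced weights. The factors are singular, so a difference between two schedules can be erased by other factors. We handle this by passing to the smallest finite union of affine subspaces that contains the allowable products. This closure is the affine version of the linear Zariski topology, which Bell and Smertnig [4] used for weighted automata. We show that certain averaging steps can be undone inside the closure. Unbalanced weights then yield a matrix that scales the indicator vector of a group by a factor $\rho\neq1$, and such a matrix forces a Cantor set of limits.

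The closest later work is that of Chen, Belabbas and Liu [5]. For pairwise gossip with no adjacency rule, they show that the limit is unique exactly when certain ratios multiply to one around every cycle. Our balance condition is modeled on theirs and on the ratios in [3]. They allow arbitrary positive $2\times2$ blocks, which we do not, but they treat neither larger groups nor adjacency rules, and they do not count the limits when uniqueness fails. Bayram, Belabbas and Başar [1] give sufficient conditions for a finite limit set in vector-valued gossip. Averaging over larger groups appears in clique gossiping [9], and dependence on the order of updates has been studied for pseudo-Gibbs samplers [8]. To our knowledge, the dichotomy and the converse statements above are new.

Section 2 introduces link graphs. Section 3 states the main results and Section 4 proves them, apart from an elementary lemma left to the Appendix. Section 5 contains examples, and Section 6 concludes.

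**Notations and conventions.** The set of agents is $V=\{1,\dots,n\}$. For $X\subseteq V$ and $u\in\mathbb R^n$, we write $\mathbf 1_X$ for the indicator vector of $X$, and we set $\mathbf 1=\mathbf 1_V$ and $u(X)=\sum_{v\in X}u(v)$. We write $\operatorname{conv}(x)$ for the interval $[\min_v x(v),\max_v x(v)]$. If $P$ is row stochastic, then $\operatorname{conv}(Px)\subseteq\operatorname{conv}(x)$.

Walks may repeat nodes, whereas paths and cycles may not. In a multigraph, two parallel edges form a cycle. A family of sets is *connected* if the graph joining its intersecting members is connected.

## 2. Adjacency Rules and Link Graphs

**Definition 2.1 (Scheme).** A *scheme* consists of:

- a connected family of subsets $S_1,\dots,S_m$ of $V$, called *groups*, such that $m\ge2$, their union is $V$, and $S_i\not\subseteq S_j$ for $i\ne j$;
- a connected simple undirected graph $D$ on the nodes $1,\dots,m$, called the *adjacency rule*.

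The scheme is *overlapping* if $S_i\cap S_j\neq\emptyset$ whenever $i$ and $j$ are adjacent in $D$.

In [3], the groups are the triangles of a TLG, and $D$ is the *derived graph*, which joins triangles sharing an edge. We need a finer object, which records the agents that can pass from one group to another without being updated in between.

**Definition 2.2 (Link graph).** A *link* from $i$ to $j\ne i$ is a walk $ik_1\cdots k_sj$ in $D$, with $s\ge0$, whose *label*
$$Y=(S_i\cap S_j)\setminus(S_{k_1}\cup\dots\cup S_{k_s})$$
is nonempty. The nodes $k_1,\dots,k_s$ form its *interior*. The *link graph* $\Lambda$ is the undirected multigraph on $1,\dots,m$ with one edge between $i$ and $j$ for each set that labels a link from $i$ to $j$.

Reversing a link preserves its label. Since the label is nonempty, neither end of a link occurs in its interior.

**Lemma 2.3.** *If $v\in S_i\cap S_j$, then $\Lambda$ has a walk from $i$ to $j$ all of whose labels contain $v$. In particular, $\Lambda$ is connected.*

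*Proof.* Take a path from $i$ to $j$ in $D$, and cut it at the nodes whose groups contain $v$. Each piece is a link whose label contains $v$. The last assertion follows because the family is connected. ∎

**Definition 2.4 (Flat scheme).** A scheme is *flat* if, on each cycle of $\Lambda$, all edges have the same label.

A *junction tree* is a tree on $1,\dots,m$ in which, for every agent $v$, the nodes whose groups contain $v$ induce a subtree. We use the classical fact that a family of pairwise incomparable sets has a junction tree if and only if it is the family of maximal cliques of a chordal graph [2, 7].

**Proposition 2.5.** *In a flat scheme, every spanning tree of $\Lambda$ is a junction tree.*

*Proof.* Let $T$ be a spanning tree and let $v\in S_i\cap S_j$. Take the walk given by Lemma 2.3. Each of its edges outside $T$ closes a cycle with $T$. By flatness, that edge can be replaced by a path in $T$ with the same label. We obtain a walk in $T$ from $i$ to $j$ through groups containing $v$. ∎

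**Proposition 2.6.** *An overlapping scheme is flat if and only if every spanning tree of $D$ is a junction tree. In that case every link has empty interior, so $\Lambda$ is $D$ with each edge $ij$ labeled by $S_i\cap S_j$.*

*Proof.* In an overlapping scheme, $D$ is a spanning subgraph of $\Lambda$. Necessity thus follows from Proposition 2.5.

Suppose that every spanning tree of $D$ is a junction tree. Any path in $D$ extends to a spanning tree, so each group on a path from $i$ to $j$ contains $S_i\cap S_j$. A link with nonempty interior contains a path with the same ends and with nonempty interior. Its label would then be empty, which is impossible. Hence $\Lambda=D$.

Now delete an edge $ij$ from a cycle of $D$. What remains is a path from $i$ to $j$, so $S_i\cap S_j$ is contained in every label on the cycle. As the edge was arbitrary, the labels coincide. ∎

## 3. Main Results

### 3.1. Local stochastic matrices and the dichotomy

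A *choice of weights* assigns to each node $i$ a probability vector $a_i\in\mathbb R^n$ that vanishes outside $S_i$. The weights are *positive* if $a_i(v)>0$ whenever $v\in S_i$. The *local stochastic matrix* $A_i$ is defined by
$$(A_ix)(v)=\begin{cases}a_i^\top x& \text{if } v\in S_i,\\ x(v)&\text{if } v\notin S_i.\end{cases}$$

For a finite sequence of nodes $\gamma=\gamma_1\cdots\gamma_k$, put $P_\gamma=A_{\gamma_k}\cdots A_{\gamma_1}$. For an infinite sequence, $P_\gamma$ denotes the limit of the partial products. Following [3], a finite sequence is *exhaustive* if it contains every node, and an infinite one is exhaustive if it contains every node infinitely often.

For positive weights, every infinite exhaustive walk $\gamma$ in $D$ has $P_\gamma=\mathbf 1w_\gamma^\top$ for some probability vector $w_\gamma$ (Lemma 4.1). Let $\Omega_i$ be the set of these vectors over the walks starting at $i$, and let $\Omega=\bigcup_i\Omega_i$.

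**Definition 3.1 (Balanced weights).** The weights are *balanced* if there are numbers $t_1,\dots,t_m>0$ such that
$$t_i\,a_i(Y)=t_j\,a_j(Y)\quad\text{for every edge of $\Lambda$ with ends $i,j$ and label $Y$.}\tag{1}$$

Suppose that all the numbers $a_i(Y)$ in (1) are positive. Give an edge traversed from $i$ to $j$ the ratio $a_j(Y)/a_i(Y)$, and let $R_\omega$ be the product of the ratios along a walk $\omega$ in $\Lambda$. Then
$$\text{the weights are balanced}\iff R_\omega=1\text{ for every cycle $\omega$ of }\Lambda.\tag{2}$$
For necessity, multiply (1) around the cycle. For sufficiency, solve (1) on a spanning tree. The equation for any other edge then follows from the cycle that it closes.

For an exhaustive walk $\gamma$, let $f_\gamma(v)$ be the first node of $\gamma$ whose group contains $v$.

**Theorem 3.2.** *Consider a scheme with positive weights.*

1. *Suppose the weights are balanced, and let $t$ be a positive solution of (1). Then every infinite exhaustive walk $\gamma$ in $D$ satisfies*
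$$w_\gamma=\frac{u_\gamma}{u_\gamma(V)},\qquad\text{where}\quad u_\gamma(v)=t_{f_\gamma(v)}\,a_{f_\gamma(v)}(v).\tag{3}$$
*In particular, $w_\gamma$ depends only on the order of first visits, and $\Omega$ is finite.*
2. *Suppose the weights are not balanced. Then every $\Omega_i$ contains a Cantor set, and so has the cardinality of the continuum.*

**Remark.** Balance can be tested with polynomially many arithmetic operations, without listing the links. Fix $i$, and attach to each walk $ik_1\cdots k_s$ the indicator vector of $S_i\setminus\bigcup_lS_{k_l}$. Appending a node acts linearly on this vector. Explore the walks from $i$, keeping and extending a walk only if its vector is linearly independent of those already kept at its last node. At most $mn$ walks are kept, and at each node their vectors span all the attached vectors. Since (1) is linear in $\mathbf 1_Y$, it suffices to impose it on the one-step extensions of the kept walks.

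### 3.2. Characterization of the schemes with finitely many limits

The theorem of [3] imposes no equations on the weights. The next result identifies all schemes with this feature.

**Theorem 3.3.** *If a scheme is flat, then $\Omega$ is finite for all positive weights. If it is not flat, then every $\Omega_i$ contains a Cantor set for all positive weights outside a proper algebraic subset, hence for almost all weights.*

*A family of groups as in Definition 2.1 admits a flat adjacency rule if and only if it is the family of maximal cliques of a chordal graph. In that case, every junction tree is a flat, overlapping rule.*

For overlapping schemes, flatness gives more. The limit depends on the first node alone, and zero weights can be allowed.

**Theorem 3.4.** *For an overlapping scheme, the following are equivalent.*

- (a) *The set $\Omega$ is finite for all positive weights.*
- (b) *Every spanning tree of $D$ is a junction tree.*
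- (c) *For all weights such that $a_i(S_i\cap S_j)>0$ whenever $i$ and $j$ are adjacent, there are probability vectors $\overline w_1,\dots,\overline w_m$ with $P_\gamma=\mathbf 1\overline w_i^\top$ for every infinite exhaustive walk $\gamma$ starting at $i$.*

*When these hold, $b=f_\gamma(v)$ depends only on $v$ and on the starting node $i$. The vector $\overline w_i$ is the normalization of $v\mapsto a_b(v)R_\omega$, where $\omega$ is any walk in $D$ from $b$ to $i$.*

**Corollary 3.5.** *Consider a scheme whose groups have $k+1$ elements and whose adjacent groups share $k$ elements. Then (a)–(c) hold if and only if $m=n-k$.*

*In particular, let $G$ be a graph on $n\ge4$ vertices in which every vertex and every edge lies in a triangle, and whose derived graph is connected. Its triangles and derived graph satisfy (a)–(c) if and only if $G$ is a TLG. Otherwise, almost all weights give a continuum of limits.*

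*Proof.* We use the standard count for junction trees. Fix a spanning tree $T$ of $D$. Let $d_v$ be the number of groups containing $v$, and let $e_v$ be the number of edges of $T$ joining two such groups. Then $e_v\le d_v-1$, and $T$ is a junction tree exactly when equality holds for all $v$. Since $\sum_ve_v=k(m-1)$ and $\sum_v(d_v-1)=(k+1)m-n$, this happens exactly when $m=n-k$.

A TLG has $n-2$ triangles [3, Proposition 2.2]. Conversely, list the triangles of $G$ so that each one after the first shares an edge with an earlier one. Each of these brings at most one new vertex, and if $m=n-2$, each brings exactly one. Then $G$ is obtained from a triangle by repeatedly joining a new vertex to both ends of an edge. Such a graph is a TLG by [3, Theorem 2.1]. The last assertion follows from Theorem 3.3. ∎

For a TLG, the hypothesis in (c) is Assumption 3.1 of [3], and $b$ is the bottleneck node of that paper. Theorem 3.4 therefore contains both its main theorem and its formula for the limits.

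### 3.3. Products without an adjacency constraint

Call two agents equivalent if they belong to the same groups, and call the equivalence classes *atoms*. The *incidence graph* is the bipartite graph joining each group to the atoms it contains.

**Corollary 3.6.** *Consider a scheme in which $D$ is complete. For positive weights, $\Omega$ is finite if and only if there are positive numbers $t_i$ and $s_C$ with $t_ia_i(C)=s_C$ for every atom $C\subseteq S_i$. The scheme is flat if and only if the incidence graph is a tree.*

*Proof.* Labels are unions of atoms, so these equations imply (1). Conversely, assume (1). Let $N(C)$ be the set of nodes whose groups contain the atom $C$, and let $i,j\in N(C)$ be distinct. A walk from $i$ to $j$ whose interior consists of all nodes outside $N(C)$ is a link. Its label is the union of the atoms $C'$ with $\{i,j\}\subseteq N(C')\subseteq N(C)$. Induction on $|N(C)|$ now gives $t_ia_i(C)=t_ja_j(C)$. Theorem 3.2 yields the first assertion.

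The incidence graph is connected, and there is one equation for each of its edges. On a tree these equations are always solvable. A cycle forces a product of ratios $a_i(C)/a_i(C')$ to equal one, where the nodes $i$ are distinct and $C\ne C'$ in each factor. This fails for some positive weights. Theorem 3.3 yields the second assertion. ∎

## 4. Proof of Main Results

### 4.1. Exhaustive sequences and convergence

The two parts of the next lemma adapt [5, Proposition 11] and [3, Proposition 4.4], respectively. The first part uses only the connectedness of the family and does not involve $D$.

**Lemma 4.1.**

1. *For positive weights and any infinite exhaustive sequence $\gamma$, we have $P_\gamma=\mathbf 1w^\top$ for a positive probability vector $w$.*
2. *If $a_i(S_i\cap S_j)>0$ for all adjacent $i,j$, then every infinite exhaustive walk $\gamma$ in $D$ has $P_\gamma=\mathbf 1w^\top$ for a probability vector $w$.*

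*Proof.* (1) Let $\epsilon$ be the least positive weight, and follow a standard basis vector $x$ under successive factors. Its support never shrinks. If $A_i$ leaves the support unchanged, then $S_i$ lies inside the support or outside it, and the least positive entry does not decrease. Otherwise the support grows, and the least positive entry is multiplied by at least $\epsilon$.

By connectedness, the support grows during every finite exhaustive sequence until it equals $V$. So the product over $n$ consecutive exhaustive sequences has all entries at least $\epsilon^n$. Such a product multiplies the length of every interval $\operatorname{conv}(x)$ by at most $1-\epsilon^n$. The intervals are nested, so $P_\gamma=\mathbf 1w^\top$. The vector $w^\top$ is a convex combination of the rows of the first such product, so it is positive.

(2) Let $\delta$ be the least of the numbers $a_i(S_i\cap S_j)$ over adjacent pairs. Let $\gamma$ be a finite exhaustive walk, and let $\operatorname{conv}(x)=[0,1]$. Replacing $x$ by $\mathbf 1-x$ if needed, assume $a_{\gamma_1}^\top x\ge1/2$.

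Track the least value among the agents updated so far. It is at least $1/2$ after the first step. A step that involves no new agent does not lower it. Any other step multiplies it by at least $\delta$, because the current group puts weight at least $\delta$ on the preceding one. Hence $\operatorname{conv}(P_\gamma x)\subseteq[\delta^n/2,1]$. Every finite exhaustive walk thus contracts the intervals by a fixed factor, and we conclude as before. ∎

### 4.2. Balanced weights and absolute probability vectors

We show that the vectors $u_\gamma$ of (3), taken along the tails of a walk, form an unnormalized sequence of absolute probability vectors. This extends [3, Proposition 4.2].

**Proposition 4.2.** *Let the weights be balanced, but not necessarily positive. If $\gamma$ is an infinite exhaustive walk with $P_\gamma=\mathbf 1w^\top$, then $w=u_\gamma/u_\gamma(V)$.*

*Proof.* Write $\gamma=i\gamma'$. We claim that
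$$u_{\gamma'}^\top A_i=u_\gamma^\top.\tag{4}$$
Outside $S_i$, this holds because $f_\gamma=f_{\gamma'}$ there. At $v\in S_i$, the two sides are $u_{\gamma'}(S_i)a_i(v)$ and $t_ia_i(v)$. So it suffices to show that $u_{\gamma'}(S_i)=t_i$.

Partition $S_i$ into the sets $Y_j=\{v\in S_i:f_{\gamma'}(v)=j\}$. If $j\ne i$ and $Y_j\neq\emptyset$, then the part of $\gamma$ up to the first occurrence of $j$ is a link with label $Y_j$. By (1),
$$u_{\gamma'}(Y_j)=t_ja_j(Y_j)=t_ia_i(Y_j).$$
The same equalities are trivial for $j=i$. Summing over $j$ proves (4).

Iterating (4) gives $u_\gamma^\top=u_k^\top P_{\gamma_1\cdots\gamma_k}$ for nonnegative vectors $u_k$. The matrices are stochastic, so $u_k(V)=u_\gamma(V)\geq t_i>0$. Letting $k\to\infty$, we obtain $u_\gamma=u_\gamma(V)\,w$. ∎

### 4.3. Extrapolation along a link

In this subsection and the next, the weights are positive.

Call a subset of a finite-dimensional real vector space *closed* if it is a finite union of affine subspaces. Linear images and preimages of closed sets are closed, and a closed set contains its ordinary limit points. The following facts are proved in the Appendix.

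**Lemma 4.3.**

1. *Every set $\mathcal F$ lies in a smallest closed set $\widehat{\mathcal F}$.*
2. *If a finite union of affine subspaces contains the image of a polynomial map on $\mathbb R^d$, then one of the subspaces contains it. This applies in particular when the image is an affine subspace.*
3. *For sets of $n\times n$ matrices, $\widehat{\mathcal F}\,\widehat{\mathcal F'}\subseteq\widehat{\mathcal F\mathcal F'}$.*
4. *Let $B$ be diagonalizable with nonnegative eigenvalues, and let $Q$ be the projection onto its image along its kernel. A closed set containing $B^r$ for all $r\ge1$ contains $(1-\theta)Q+\theta B$ for all $\theta\in\mathbb R$.*

Let $\mathcal P_{ij}$ be the set of products $P_\gamma$ over finite walks $\gamma$ in $D$ from $i$ to $j$. Since $A_j^2=A_j$, we have $\mathcal P_{jk}\mathcal P_{ij}\subseteq\mathcal P_{ik}$. By Lemma 4.3(3), the same inclusion holds for the closures. The next proposition is the central step of the proof.

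**Proposition 4.4.** *For every link from $i$ to $j$ with label $Y$, there is a matrix $M\in\widehat{\mathcal P_{ij}}$ such that*
$$M\mathbf 1_{S_i}=\frac{a_j(Y)}{a_i(Y)}\,\mathbf 1_{S_j}.$$

Fix such a link $ik_1\cdots k_sj$, and let $h$ denote either of its ends. Put
$$U=S_{k_1}\cup\dots\cup S_{k_s},\qquad Z_h=S_h\setminus U,$$
so that $Z_i\cap Z_j=Y$. The unions of the maximal connected subfamilies of $S_{k_1},\dots,S_{k_s}$ partition $U$. We call them *components*. Let $X$ be the space of vectors that are constant on each component. Let $X_h\subseteq X$ consist of those that are also constant on $Z_h$.

Let $G_i$ and $G_j$ be the products along the walks $k_1\cdots k_s\cdots k_1$ and $k_s\cdots k_1\cdots k_s$. Both are the identity if $s=0$. By Lemma 4.1(1), applied to each component, the limit $E_h=\lim_rG_h^r$ exists. It fixes the entries outside $U$. On each component $C$, it replaces the entries by their mean under a positive probability vector $\pi_{h,C}$ on $C$.

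In particular, $A_{k_l}E_h=E_h$ for all $l$. Consider walks that leave $h$, go back and forth $r$ times along the interior, and then proceed to either end of the link. Letting $r\to\infty$ shows that
$$A_{h'}E_hA_h\in\widehat{\mathcal P_{hh'}}\qquad\text{for all }h,h'\in\{i,j\}.\tag{5}$$

**Lemma 4.5.** *The matrix $B_h=E_hA_h$ is diagonalizable with nonnegative eigenvalues, and its image is $X_h$. The projection $Q_h$ onto $X_h$ along $\ker B_h$ has the following properties.*

1. *For $x\in X$, the vector $Q_hx$ is obtained by replacing the entries of $x$ on $Z_h$ by their $a_h$-weighted mean over $Z_h$.*
2. *$Q_h\mathbf 1_{S_h}=\mathbf 1_{Z_h}/a_h(Z_h)$.*

*Proof.* The matrix $B_h$ maps $\mathbb R^n$ into $X_h$, because $A_hx$ is constant on $Z_h$ and $E_h$ does not change those entries.

Let $C_0=Z_h$, and let $C_1,\dots,C_c$ be the components that meet $S_h$. Put $q_l=a_h(C_l)>0$ for $0\le l\le c$. Put $p_0=1$, and $p_l=\pi_{h,C_l}(C_l\cap S_h)$ for $l\ge1$. Each component contains a group other than $S_h$, and no such group lies inside $S_h$. Hence $0<p_l<1$ for $l\ge1$.

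For $x\in X_h$, let $\xi_l$ be its value on $C_l$. The matrix $B_h$ fixes all other entries of $x$, and acts on $\xi$ by
$$(T\xi)_l=(1-p_l)\xi_l+p_l\,q^\top\xi .$$
With $\Delta=\operatorname{diag}(q_l/p_l)$, the matrix $\Delta T$ is symmetric, and
$$\xi^\top\Delta T\xi=\sum_{l=1}^c\frac{q_l(1-p_l)}{p_l}\,\xi_l^2+(q^\top\xi)^2 .$$
This vanishes only if $\xi_1=\dots=\xi_c=0$ and $q_0\xi_0=0$. So $T$ is similar to the positive definite matrix $\Delta^{-1/2}(\Delta T)\Delta^{-1/2}$. The restriction of $B_h$ to $X_h$ is therefore diagonalizable with positive eigenvalues. It follows that $\mathbb R^n=X_h\oplus\ker B_h$, which proves the first assertion.

In both (1) and (2), the proposed value of $Q_h$ lies in $X_h$. It differs from the argument by a vector supported in $S_h$ and orthogonal to $a_h$. Such a vector lies in $\ker A_h\subseteq\ker B_h$. ∎

*Proof of Proposition 4.4.* Let $\Sigma$ be the closure of the set of all finite products of $B_i$ and $B_j$, including the identity. By Lemma 4.3, $\Sigma$ is stable under multiplication. It contains $Q_i$ and all the matrices
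$$F_\theta=(1-\theta)Q_j+\theta B_j,\qquad\theta\in\mathbb R.$$

Let $N$ be a finite product of $B_i$ and $B_j$, and let $r\ge1$. Since $A_i$ and $A_j$ are idempotent, $A_jNB_i^r$ is a product of factors of the form (5) with matching ends. So it lies in $\widehat{\mathcal P_{ij}}$. By Lemma 4.3(4), so does $A_jNQ_i$. Taking the closure in $N$, we get
$$A_j\,\Sigma\, Q_i\subseteq\widehat{\mathcal P_{ij}}.\tag{6}$$

Define
$$y=Q_i\mathbf 1_{S_i}=\frac{\mathbf 1_{Z_i}}{a_i(Z_i)},\qquad d=\frac{\mathbf 1_Y}{a_i(Y)}-y.$$
We will prove that
$$Q_jy+\mathbb R\,Q_jd\subseteq\Sigma y.\tag{7}$$
This suffices. Indeed, (7) gives $N\in\Sigma$ with $Ny=Q_j\mathbf 1_Y/a_i(Y)$. Lemma 4.5(1) gives $A_jQ_j\mathbf 1_Y=a_j(Y)\mathbf 1_{S_j}$. So $M=A_jNQ_i$ is as required, by (6).

Put $W=Z_i\setminus Y$, which is disjoint from $S_j\cup U$. If $W=\emptyset$, then $d=0$ and (7) is clear. Assume $W\ne\emptyset$. Let $z\in X$ be constant on $Y$ and constant on $W$. By Lemma 4.5(1), $Q_iz-z$ is a linear combination of $\mathbf 1_Y$ and $\mathbf 1_W$ that is orthogonal to $a_i$. Hence
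$$Q_iz-z\in\mathbb R d,\quad\text{and }Q_iz\ne z\text{ if the values of $z$ on $Y$ and $W$ differ.}\tag{8}$$
The set $\Sigma y$ is closed. We distinguish two cases.

**Case 1: $Z_j\ne Y$.** Let $z_r=(Q_jQ_i)^rQ_jy$, which lies in $\Sigma y$. We claim that
$$z_r=\alpha_r\mathbf 1_W+\beta_r\mathbf 1_{Z_j}\quad\text{with }\alpha_r>\beta_r.$$
For $r=0$, we have $\alpha_0>0$ and $\beta_0=\alpha_0a_j(Y)/a_j(Z_j)<\alpha_0$. Given the claim for $r$, the matrix $Q_i$ assigns to $W\cup Y$ a value $\alpha_{r+1}\in(\beta_r,\alpha_r)$. The nonempty set $Z_j\setminus Y$ keeps the value $\beta_r$. Then $Q_j$ assigns to $Z_j$ a value $\beta_{r+1}<\alpha_{r+1}$.

This proves the claim. It also shows that the $\alpha_r$ decrease strictly, so the $z_r$ are distinct. By (8),
$$z_{r+1}-z_r=Q_j(Q_iz_r-z_r)\in\mathbb R\,Q_jd .$$
Thus the closed set $\Sigma y$ contains infinitely many points of the line in (7). It therefore contains the whole line.

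**Case 2: $Z_j=Y$.** Now $y$ and $d$ lie in $X_j$, so $Q_j$ fixes them. The polynomial map
$$z(\theta,\theta')=F_{\theta'}Q_iF_\theta\, y$$
takes values in $\Sigma y$. By Lemma 4.3(2), its image lies in a single affine subspace contained in $\Sigma y$.

The vector $B_jy\in X_j$ equals $1/a_i(Z_i)$ on $W$ and $a_j(Y)/a_i(Z_i)$ on $Y$. These values differ, because $S_j\not\subseteq S_i$ implies $a_j(Y)<1$. By (8), there is $\kappa\ne0$ with
$$z(0,0)=y,\qquad z(0,1)=B_jy,\qquad z(1,0)=B_jy+\kappa d .$$
An affine subspace containing these three vectors contains $y+\mathbb Rd$. This is (7). ∎

### 4.4. Construction of a Cantor set of limits

Let $\Gamma_i$ be the set of products $P_\gamma$ over finite exhaustive walks from $i$ to $i$.

**Proposition 4.6.** *Suppose that $M\mathbf 1_{S_i}=\rho\mathbf 1_{S_i}$ for some $M\in\widehat{\Gamma_i}$ and some $\rho\notin\{0,1\}$. Then $\Omega_i$ contains a Cantor set.*

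*Proof.* Write $\widehat{\Gamma_i}$ as a finite union of affine subspaces, none contained in another. Let $L$ be one that contains $M$, and put $\mathcal G=\Gamma_i\cap L$. The union of $\widehat{\mathcal G}$ and the other subspaces is closed and contains $\Gamma_i$, so it contains $L$. Lemma 4.3(2) gives $\widehat{\mathcal G}=L$. Consequently $\mathcal G$ affinely spans $L$, and

$(*)$ if finitely many affine subspaces cover $\mathcal G$, then one of them contains $L$.

Each sequence $g=(G_1,G_2,\dots)$ in $\mathcal G$ comes from an infinite exhaustive walk starting at $i$. Hence $G_N\cdots G_1\to\mathbf 1w_g^\top$ for some $w_g\in\Omega_i$.

Let $K_0$ be the subspace of vectors $x$ for which $w_g^\top x$ does not depend on $g$. Denote the common value by $c(x)$, which is linear in $x\in K_0$. For $x\in K_0$ and $G\in\mathcal G$, we have $Gx\in K_0$ and $c(Gx)=c(x)$. The subspaces
$$K_N=\{x:\ G_N\cdots G_1x\in K_0\text{ for all }G_1,\dots,G_N\in\mathcal G\}$$
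therefore increase with $N$, and are eventually equal to a subspace $K$. A vector $x$ lies in $K$ if and only if $Gx\in K$ for all $G\in\mathcal G$. Call $x$ *live* if $x\notin K$.

*Step 1: the vector $\mathbf 1_{S_i}$ is live.* Suppose that it lies in $K_N$. The matrix $M$ is an affine combination of elements of $\mathcal G$. So $\rho^N\mathbf 1_{S_i}=M^N\mathbf 1_{S_i}\in K_0$, and hence $\mathbf 1_{S_i}\in K_0$. For the same reason,
$$\rho\,c(\mathbf 1_{S_i})=c(M\mathbf 1_{S_i})=c(\mathbf 1_{S_i}).$$
But $c(\mathbf 1_{S_i})>0$ by Lemma 4.1(1). This contradicts $\rho\ne1$.

*Step 2: finitely many live vectors can be kept live together.* If $x$ is live, then $\{G:Gx\in K\}$ is a linear space of matrices that does not contain $L$. By $(*)$, finitely many such spaces cannot cover $\mathcal G$. So for any finite set of live vectors, some $G\in\mathcal G$ maps all of them to live vectors. Repeating this gives an infinite sequence $g$ along which they all stay live.

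*Step 3: live images affinely span all images.* Let $x$ be live. The set $\mathcal G$ is covered by $\{G:Gx\in K\}$ and the affine span of $\{G\in\mathcal G:Gx\text{ is live}\}$. By $(*)$, this span is $L$. So every $Gx$ with $G\in\mathcal G$ is an affine combination of live vectors $G'x$ with $G'\in\mathcal G$.

Call a live vector of the form $G_N\cdots G_1x$, with $N\ge1$ and all factors in $\mathcal G$, a *successor* of $x$. By induction on $N$, every vector $G_N\cdots G_1x$, live or not, is an affine combination of successors of $x$.

*Step 4: every live $x$ has successors $x',x''$ with $\operatorname{conv}(x')\cap\operatorname{conv}(x'')=\emptyset$.* Suppose not. The compact intervals of the successors then meet pairwise, so they have a common point $\tau$.

Take any $z=G_N\cdots G_1x$. By Step 3, it is an affine combination of successors $x_1,\dots,x_k$. By Step 2, there is a sequence $g$ along which $x_1,\dots,x_k$ all stay live. Their images along $g$ are successors of $x$, so their intervals contain $\tau$. The intervals of the images of $x_l$ shrink to the point $w_g^\top x_l$, which must thus be $\tau$. It follows that $w_g^\top z=\tau$, and so $\tau\in\operatorname{conv}(z)$.

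Since $z$ was arbitrary, $w_{g'}^\top x=\tau$ for every sequence $g'$ in $\mathcal G$. Hence $x\in K_0$, a contradiction.

*Step 5: conclusion.* Start from $\mathbf 1_{S_i}$ and apply Step 4 repeatedly to build an infinite binary tree of live vectors. Each branch determines a sequence $g$, and $w_g^\top\mathbf 1_{S_i}$ lies in all the intervals along that branch. Distinct branches therefore give distinct vectors $w_g$.

Two branches that agree for $k$ levels share at least $k$ initial exhaustive walks. By the contraction estimate in the proof of Lemma 4.1(1), $w_g$ depends continuously on the branch. We have obtained a continuous injection of $\{0,1\}^{\mathbb N}$ into $\Omega_i$. ∎

### 4.5. Proofs of the main theorems

*Proof of Theorem 3.2.* Part (1) follows from Lemma 4.1(1) and Proposition 4.2.

For part (2), fix $i$. By the criterion (2), some cycle $\omega$ of $\Lambda$ has $\rho:=R_\omega\neq1$. Take a walk in $\Lambda$ that starts at $i$, visits every node, and ends on $\omega$. Go once around $\omega$, and then retrace the walk. The ratios of the retraced edges cancel. We obtain a closed walk $i_0i_1\cdots i_k$ in $\Lambda$, based at $i$, which visits every node and whose ratios multiply to $\rho>0$.

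Let $M_1,\dots,M_k$ be the matrices that Proposition 4.4 gives for its successive edges, and put $M=M_k\cdots M_1$. Then $M\mathbf 1_{S_i}=\rho\mathbf 1_{S_i}$. Since
$$\mathcal P_{i_{k-1}i_k}\cdots\mathcal P_{i_0i_1}\subseteq\Gamma_i,$$
Lemma 4.3(3) shows that $M\in\widehat{\Gamma_i}$. Proposition 4.6 completes the proof. ∎

*Proof of Theorem 3.3.* Let $\omega$ be a cycle of $\Lambda$ with distinct nodes $i_1,\dots,i_k$. Let $Y_l$ be the label of its edge from $i_l$ to $i_{l+1}$, with indices modulo $k$. Then
$$R_\omega=\prod_{l=1}^k\frac{a_{i_l}(Y_{l-1})}{a_{i_l}(Y_l)}.\tag{9}$$
In a flat scheme every factor equals one, so all positive weights are balanced.

If the scheme is not flat, then $Y_{l-1}\ne Y_l$ for some cycle and some $l$. The corresponding factor is a nonconstant function of $a_{i_l}$, and no other factor involves $a_{i_l}$. After clearing denominators, $R_\omega=1$ is thus a nontrivial polynomial equation that all balanced weights satisfy. Theorem 3.2 gives the first two assertions.

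If a flat rule exists, then the family has a junction tree by Proposition 2.5. Conversely, take a junction tree as the rule. If two adjacent groups were disjoint, the groups on the two sides of that edge would have disjoint unions, contrary to connectedness. So the scheme is overlapping, and it is flat by Proposition 2.6. The characterization of chordal graphs quoted in Section 2 finishes the proof. ∎

*Proof of Theorem 3.4.* Clearly (c) implies (a). By Theorem 3.3 and Proposition 2.6, (a) implies (b).

Assume (b), and take weights as in (c). By Proposition 2.6, the scheme is flat and $\Lambda=D$, with labels $S_i\cap S_j$. All the numbers $a_i(Y)$ in (1) are thus positive, and (2) and (9) show that the weights are balanced. By Lemma 4.1(2) and Proposition 4.2, every infinite exhaustive walk has the limit (3).

Let $\gamma$ and $\gamma'$ be two such walks from $i$. If $v\in S_i$, then $f_\gamma(v)=f_{\gamma'}(v)=i$. Suppose that $v\notin S_i$ and $f_\gamma(v)\ne f_{\gamma'}(v)$. Follow $\gamma$ backwards from its first visit to $f_\gamma(v)$ until its start, and then follow $\gamma'$ until its first visit to $f_{\gamma'}(v)$. This is a link whose label contains $v$ and whose interior contains $i$. Proposition 2.6 excludes such links.

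So $b=f_\gamma(v)$ depends only on $i$ and $v$, and (c) follows. Finally, (1) gives $t_b=R_\omega t_i$ for every walk $\omega$ from $b$ to $i$. Substituting this in (3) gives the stated formula. ∎

## 5. Examples

The first two examples account for simulations reported in [3, Section 5]. Our conclusions concern the set of limits. We make no claim about the distribution of the limit under a random schedule.

**Example 1: The wheel.** Take the five triangles $S_l=\{v_0,v_l,v_{l+1}\}$, for $1\le l\le5$, with $v_6=v_1$. Their derived graph is a 5-cycle, as in Experiment 1 of [3]. The two triangles containing a rim vertex $v_l$ are joined by two edges of $\Lambda$. The direct link has label $\{v_0,v_l\}$, and the link around the rest of the wheel has label $\{v_l\}$. There are no other edges.

So positive weights are balanced exactly when the $a_l$ are the normalized restrictions of one positive vector. In that case there is a single limit. In every other case there is a continuum.

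**Example 2: A TLG without its adjacency rule.** Take the triangles of a TLG with $n\ge4$, and let $D$ be complete, as in Experiment 3 of [3]. If the incidence graph is a tree, then every edge shared by two triangles is an atom. A triangle contains at most one atom of size two. Since the derived graph is connected, all triangles then share one edge. Conversely, if all triangles share one edge, the incidence graph is a tree.

For every other TLG, Corollary 3.6 and Theorem 3.3 show that almost all weights give a continuum of limits.

**Example 3: Finitely many limits that the first node does not determine.** Let $C_1,\dots,C_{m+1}$ be disjoint pairs, let $S_l=C_l\cup C_{l+1}$, and let $D$ be complete. The incidence graph is a path, so the scheme is flat. Choose positive weights such that $a_{l-1}$ and $a_l$ are not proportional on $C_l$, for $2\le l\le m$. By (3), the limit records which of the nodes $l-1$ and $l$ was visited first, for each such $l$. Every pattern occurs, so there are exactly $2^{m-1}$ limits.

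**Example 4: The role of the hypotheses.** The dichotomy fails if nested groups are allowed. Take $S_1=\{1,2\}$ and $S_2=\{2,3\}$ with uniform weights, take $S_3=\{1,2,3\}$ with $a_3=(\frac12,\frac14,\frac14)^\top$, and let $D$ be complete. Every limit is determined by the walk up to its first visit to node 3, so $\Omega$ is countable. It is infinite, because the first entry of $a_3^\top(A_2A_1)^r$ is $\frac13+\frac16\,4^{-r}$.

The criterion for finiteness also fails for directed rules. A directed cycle allows at most $m$ limits, whatever the positive weights.

## 6. Summary and outlook

For connected families of pairwise incomparable groups, positive weights and connected undirected rules, the set of limits is finite or contains a Cantor set. The balance equations on the link graph decide between the two cases. Finiteness for all weights requires the groups to be the maximal cliques of a chordal graph, and the triangles of a TLG are one instance.

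Example 4 shows that nested groups and directed rules need different statements, and we leave both open. We also leave open the case of local blocks of higher rank, and the Hausdorff dimension of the set of limits for unbalanced weights.

## References

[1] E. Bayram, M.-A. Belabbas and T. Başar, Vector-valued gossip over $w$-holonomic networks, arXiv:2311.04455.

[2] C. Beeri, R. Fagin, D. Maier and M. Yannakakis, On the desirability of acyclic database schemes, *J. ACM* 30 (1983), 479–513.

[3] M.-A. Belabbas and X. Chen, Triangulated Laman graphs, local stochastic matrices, and limits of their products, arXiv:2011.00746.

[4] J. Bell and D. Smertnig, Noncommutative rational Pólya series, *Selecta Math.* 27 (2021).

[5] X. Chen, M.-A. Belabbas and J. Liu, Gossip over holonomic graphs, arXiv:2102.08853.

[6] I. Daubechies and J. C. Lagarias, Sets of matrices all infinite products of which converge, *Linear Algebra Appl.* 161 (1992), 227–263.

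[7] F. Gavril, The intersection graphs of subtrees in trees are exactly the chordal graphs, *J. Combin. Theory Ser. B* 16 (1974), 47–56.

[8] K.-L. Kuo and Y. J. Wang, Pseudo-Gibbs sampler for discrete conditional distributions, *Ann. Inst. Statist. Math.* 71 (2019), 93–105.

[9] Y. Liu, B. Li, B. D. O. Anderson and G. Shi, Clique gossiping, arXiv:1706.02540.

## Appendix. Proof of Lemma 4.3

(1) Closed sets are algebraic sets, so by the Hilbert basis theorem they admit no infinite strictly decreasing chain. Hence there is a minimal closed set containing $\mathcal F$. It is the smallest one, because the intersection of two closed sets is closed.

(2) Suppose that none of the subspaces contains the image. For each of them, choose an affine function that vanishes on it but not on the whole image. Composing these functions with the map gives nonzero polynomials whose product vanishes on $\mathbb R^d$. This is impossible.

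(3) For $F\in\mathcal F$, the set $\{F':FF'\in\widehat{\mathcal F\mathcal F'}\}$ is closed and contains $\mathcal F'$, so it contains $\widehat{\mathcal F'}$. For $F'\in\widehat{\mathcal F'}$, the closed set $\{F:FF'\in\widehat{\mathcal F\mathcal F'}\}$ therefore contains $\mathcal F$, so it contains $\widehat{\mathcal F}$.

(4) Let $N_\lambda$ be the spectral projections of $B$, and put $B(r)=\sum_{\lambda>0}\lambda^rN_\lambda$. Then $B(r)=B^r$ for integers $r\ge1$, and $B(0)=Q$. One of the affine subspaces that make up the closed set, say $L$, contains $B(r)$ for infinitely many integers $r\geq1$.

Let $\varphi$ be an affine function vanishing on $L$. Then $\varphi(B(r))=\sum_\lambda c_\lambda\lambda^r$, a finite sum over distinct positive bases, with the constant term included under $\lambda=1$. This sum vanishes for arbitrarily large $r$. If some coefficient were nonzero, the term with the largest such base would dominate. So all the $c_\lambda$ vanish. Hence $L$ contains $B(0)=Q$ and $B(1)=B$, and with them every matrix $(1-\theta)Q+\theta B$. ∎
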